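# The Exact Rank Threshold for Matrix Completion on Asymmetric Ramanujan Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly the largest rank that nuclear norm minimization can complete from an asymmetric Ramanujan graph. The unknown $n\times N$ matrix has uniformly random singular vectors and arbitrary singular values. The graph samples $d$ entries in each column, where $C_0\log n\le d\le\min\{n,N/n\}^{1/C_0}$ for an absolute constant $C_0$. If $d\ge 2r+3$, then with high probability a matrix of rank $r$ is recovered exactly, and stably under noise. If $d\le 2r+2$, then recovery fails with high probability, and it fails for *every* sample set of the same size. Thus the probability of success falls from nearly one to nearly zero when the rank increases by one, and in this range Ramanujan bigraphs are exactly optimal among all sampling patterns. They are also strictly better than independent random sampling, which fails at $d=2r+3$.

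## 1 Introduction

### 1.1 General Statement

In matrix completion one reconstructs a matrix of low rank from some of its entries. Often the matrix is far from square. A table of ratings, for example, has many more customers than products. The natural measure of cost is then the number of entries observed in each column.

Burnwal and Vidyasagar [4] proposed to observe the entries on the edges of an asymmetric Ramanujan graph, and gave a sufficient condition for recovery by nuclear norm minimization. Their simulations, on square matrices, pointed well beyond that condition. The degree needed appeared to be a small multiple of the rank. Moreover, success turned into failure within one or two units of rank. They asked how far their condition is from being necessary. We give a necessary and sufficient condition for very rectangular matrices.

### 1.2 Problem Definition

Let $X\in\mathbb R^{n\times N}$ with $2\le n\le N$. A **sample set** is a set $\Omega\subseteq[n]\times[N]$. Its indicator matrix is $E_\Omega$, and $\circ$ denotes the Hadamard product. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or spectral norm.

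Suppose we observe $E_\Omega\circ(X+\mathcal W)$, where $\|E_\Omega\circ\mathcal W\|_F\le\delta$. Following [5, 6], the estimate is
$$\hat X\in\operatorname*{argmin}_{X'}\ \|X'\|_*\quad\text{s.t.}\quad\|E_\Omega\circ(X'-X-\mathcal W)\|_F\le\delta. \tag{1}$$
**Exact recovery** means that $X$ is the only solution when $\delta=0$.

A **random matrix of rank $r$** is a matrix $X=U\Gamma V^\top$, where $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{N\times r}$ are independent and uniformly distributed among matrices with orthonormal columns. The positive diagonal matrix $\Gamma$ is arbitrary. This is the random orthogonal model of [6]. It includes the product of two independent Gaussian factors.

### 1.3 Contributions of the Present Paper

In the range of sizes given in the abstract, we prove the following.

1. Every Ramanujan bigraph of column degree $d$ permits exact and stable recovery up to rank $\lfloor(d-3)/2\rfloor$.
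2. No sample set with $dN$ elements, regular or not, permits exact recovery at any larger rank.
3. For odd $d$, independent random sampling at the same rate does not reach this rank.

To our knowledge, earlier thresholds for nuclear norm completion are not sharp to a single unit of rank, for either random or deterministic sampling.

## 2 Literature Review

### 2.1 Probabilistic Sampling

Candès and Recht [6] proved exact recovery from random entries by constructing a dual certificate. Their bound was improved in many papers, including [8, 10]. The optimal order for incoherent matrices was reached recently in [15]; see also [19]. Let $\mu_0$ be the least number such that the rows of $U$ and $V$ have squared norms at most $\mu_0r/n$ and $\mu_0r/N$, respectively.

**Theorem 1.** (See [15, Theorem 1.1].) *If each entry is observed independently with probability at least $C\mu_0r\log(n+N)/n$, then exact recovery holds with probability at least $1-(n+N)^{-3}$.*

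Sharp constants are known when entries are replaced by Gaussian linear measurements [1, 11]. For $r\ll n\ll N$, that threshold is $(2+o(1))rN$ measurements.

### 2.2 Very Rectangular Matrices

Pimentel-Alarcón, Boston and Nowak [18] show that about $r+1$ suitably placed entries per column determine a generic matrix with many columns. Their reconstruction requires solving polynomial equations. Cao, Liang and Valiant [9] estimate one singular subspace from two entries per column, which is too few to complete the matrix.

### 2.3 Basic Concepts from Graph Theory

View $\Omega$ as a bipartite graph between rows and columns. Let $\mathcal N(j)$ be the set of rows observed in column $j$, and write $j\ni i$ for $i\in\mathcal N(j)$. The graph is **biregular** if every column has degree $d$ and every row has degree $D=dN/n$. The largest singular value of $E_\Omega$ is then $\sigma_1=\sqrt{dD}$. The graph is an **asymmetric Ramanujan graph**, or **Ramanujan bigraph**, if the next singular value satisfies
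$$\sigma_2\le\sqrt{d-1}+\sqrt{D-1}.$$

An explicit family is given in [3, Theorem 3]. For a prime $q\ge d$, index the rows by $(x,y)\in[d]\times\mathbb F_q$ and the columns by $(a,b)\in\mathbb F_q^2$. Join them when $y=ax+b$. Here $n=dq$, $N=q^2$, $D=q$ and $\sigma_2=\sqrt q$.

### 2.4 Deterministic Sampling

Expanders were used for approximate completion in [16] and for exact completion in [2]. A gap in the proof in [2] is identified in [4], where the following is stated instead. Put $\alpha=d/n$ and $\phi=\mu_0r\sigma_2/\sigma_1$. Let $\vartheta$ bound the spectral distance from $I$ to $\alpha^{-1}$ times the Gram matrix of any $d$ rows of $U$, or of any $D$ rows of $V$.

**Theorem 2.** (See [4, Theorem 7].) *A biregular graph permits exact and stable recovery if $\vartheta+\phi<1$ and*
$$\alpha>\frac{r(\vartheta^2+\phi^2)}{(1-\vartheta-\phi)(1-\phi^2)}.$$

Sufficient conditions for irregular graphs appear in [17].

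## 3 New Results

### 3.1 Theorem Statements

Our **standing assumption** is that, for a sufficiently large absolute constant $C_0$,
$$C_0\log n\le d\le\min\{n,\,N/n\}^{1/C_0}. \tag{2}$$
Throughout, $X$ is a random matrix of rank $r$, and $\alpha=d/n$.

**Theorem 3.** *Let $\Omega$ be a Ramanujan bigraph of column degree $d\ge2r+3$. With probability at least $1-1/d$, for every $\Gamma$, every $\delta\ge0$ and every admissible noise, all solutions of (1) satisfy*
$$\|\hat X-X\|_F\le C\,d\,N^{2/d}\sqrt{n/\alpha}\;\delta, \tag{3}$$
*where $C$ is an absolute constant. In particular, exact recovery holds.*

**Theorem 4.** *Let $\Omega$ be any sample set with $|\Omega|\le dN$, where $d\le2r+2$, and let $\delta=0$. With probability at least $1-1/d$, the matrix $X$ is not a solution of (1).*

**Corollary 1.** *Every Ramanujan bigraph satisfying (2) has critical rank exactly $\lfloor(d-3)/2\rfloor$. No sample set of the same size has a larger critical rank.*

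**Corollary 2.** *Let $d=2r+3$, and observe each entry independently with probability $d/n$. Then exact recovery has probability at most $1/d$.*

Besides biregularity, the proof of Theorem 3 uses only the inequality
$$\sigma_2^2\le D(1+\rho),\qquad\rho:=3d^{-C_0/2}. \tag{4}$$
Ramanujan bigraphs satisfy (4) because $d/D=n/N\le d^{-C_0}$.

### 3.2 Sample Complexity Analysis

We compare numbers of entries per column.

1. Since $\operatorname{tr}E_\Omega E_\Omega^\top=nD$, we have $\sigma_2^2\ge D/2$ whenever $d\le n/2$. Theorem 2 therefore requires $d\ge\sqrt{nr^3/2}$. Theorem 3 requires $2r+3$. On the other hand, Theorem 2 concerns every matrix satisfying its hypotheses, whereas ours concerns random singular vectors.
2. Theorem 1 requires order $\mu_0r\log N$. Condition (2) involves only $\log n$, additively, and puts no upper bound on $N$. Repeating all columns of a graph equally often preserves (4), so $N$ can indeed be arbitrarily large.
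3. The graphs of Section 2.3 satisfy (2) when $C_0\log(dq)\le d\le q^{1/(C_0+1)}$. They are therefore explicit optimal sample sets.

The origin of the number $2r+3$ can be described informally. Fitting each column of a dual certificate by least squares gives a squared norm of about $r/(d-r)$. Compensating for the unequal lengths of the rows of $U$ adds $2/r$. The sum must be less than one, and to this accuracy it equals one at $d=2r+2$. Section 6 breaks the tie: at $d=2r+2$ the squared norm exceeds one by at least $(1/2-o(1))/r^2$.

## 4 Preliminary Results

The proofs use dual certificates [6], least squares certificates [7], and trace moments [8]. Lemma 1(d) is a spherical analogue of the Stein–Haff identity [13]. Step 3 of Section 5 is related to the spreading arguments of [12].

### 4.1 Conventions

Both theorems will be reduced to the case $|d-2r|\le4$. By increasing $C_0$ we may take $r$ as large as needed, and $o(\cdot)$ refers to $r\to\infty$. We write $\xi=O_*(x)$ if, for each fixed $q$, $\|\xi\|_{L^q}\le C_qx$ for all large $r$.

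A quantity is **negligible** if it is bounded by $d^{-L}$, where $L\to\infty$ as $C_0\to\infty$. Fixed positive powers of $1/n$, $n/N$ and $\rho$ are negligible. So is $r^{O(1)}$ times a negligible quantity.

Let $G\in\mathbb R^{n\times r}$ and $F\in\mathbb R^{N\times r}$ have independent standard Gaussian rows $u_i$ and $v_j$. We take $U=G(G^\top G)^{-1/2}$ and $V=F(F^\top F)^{-1/2}$. Write
$$u_i=s_i\theta_i,\qquad\|\theta_i\|^2=r,\qquad s_i=\sqrt{1+\varepsilon_i}.$$
Then $\theta_i$ is uniform on its sphere and independent of $\varepsilon_i$. Also $\varepsilon_i=O_*(r^{-1/2})$, and
$$\mathbb E\varepsilon=0,\quad\mathbb E\varepsilon^2=2/r,\quad\mathbb E\varepsilon^3=8/r^2,\quad\mathbb E\varepsilon^4=12/r^2+O(r^{-3}). \tag{5}$$

Let $\Theta$ have rows $\theta_i$, let $\Lambda=\operatorname{diag}(s_i)$, and put $R=(F^\top F/N)^{-1/2}(G^\top G/n)^{1/2}$. Under the substitution $Z=\sqrt{N/n}\,\Lambda Y$, the equations $Y^\top U=V$ and $YV=U$ become
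$$Z^\top\Theta=FR,\qquad(n/N)\,ZF=\Lambda^2\Theta R^{-1}. \tag{6}$$
By a second moment bound, outside an event of negligible probability,
$$G^\top G/n,\ \ \Theta^\top\Theta/n,\ \ F^\top F/N,\ \ R^{\pm1}\quad\text{differ negligibly from }I. \tag{7}$$

We shall also use [14, Proposition 10.4]. For a standard Gaussian $k\times r$ matrix $G_0$ with $k\ge r+4$, and for $x\ge1$,
$$\mathbb P\Big\{\sigma_{\min}(G_0)\le\frac{k-r+1}{ex\sqrt k}\Big\}\le x^{-(k-r+1)}. \tag{8}$$

### 4.2 Least Squares in One Column

Let $5r/4\le k\le4r$, and let $Q$ have rows $\theta_1,\dots,\theta_k$. Define
$$S=Q^\top Q,\quad q_i=S^{-1}\theta_i,\quad H=QS^{-1}Q^\top,\quad\Pi=I-H,\quad t=r/k,\quad\tau(k)=\mathbb E\operatorname{tr}S^{-1}.$$
By symmetry, $\mathbb EH_{11}=t$ and $k\,\mathbb E\|q_1\|^2=\tau(k)$.

**Lemma 1.** *Uniformly in $k$, the following hold.*

*(a) $\|S\|=O_*(r)$ and $\|S^{-1}\|=O_*(1/r)$.*

*(b) $H_{11}=t+O_*(r^{-1/2})$, and $\operatorname{Var}H_{11}=2t^2(1-t)/k+o(1/r)$.*

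*(c) $H_{12}$, $\langle\theta_1,\theta_2\rangle/k$ and $k\langle q_1,q_2\rangle$ are $O_*(r^{-1/2})$. Moreover $k\langle q_1,q_2\rangle=\theta_1^\top A\theta_2+O_*(1/r)$, where $A$ depends only on $\theta_3,\dots,\theta_k$.*

*(d) $(k-r-1)\,\tau(k)=r-2r/k-(2k/r)\operatorname{Var}H_{11}$.*

*Proof.* (a) The Wishart matrix $\sum u_iu_i^\top$ lies between $(\min s_i^2)S$ and $(\max s_i^2)S$. Both $\max s_i^2$ and $1/\min s_i^2$ are $O_*(1)$. Now use (8) and the standard bound on the norm of a Gaussian matrix. The same argument applies with two rows deleted.

(b) Let $S'=\theta_1\theta_1^\top+\sum_{i\ge2}u_iu_i^\top$. By the Sherman–Morrison formula and the law of an inverse Wishart quadratic form, $\theta_1^\top S'^{-1}\theta_1$ is distributed as $r/(r+\chi^2_{k-r})$. This variable has the two stated properties. The resolvent expansion gives
$$\theta_1^\top S'^{-1}\theta_1=H_{11}-\sum_{i\ge2}\varepsilon_iH_{1i}^2+O_*(r^{-1}\log r),$$
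because $\max\varepsilon_i^2=O_*(r^{-1}\log r)$. Given $Q$, the sum has independent centered terms. By part (c), proved next, it is $O_*(1/r)$.

(c) Put $B=[\theta_1\ \theta_2]$, $T=S-BB^\top$, $A_1=B^\top T^{-1}B$ and $A_2=kB^\top T^{-2}B$. Moment bounds for quadratic and bilinear forms in spherical vectors give
$$A_i=a_iI+O_*(r^{-1/2}),\qquad a_1=\operatorname{tr}T^{-1},\quad a_2=k\operatorname{tr}T^{-2}.$$
Here $a_i=O_*(1)$. The same bounds apply to $\langle\theta_1,\theta_2\rangle/k$.

Since $S^{-1}B=T^{-1}B(I+A_1)^{-1}$, we have $H_{12}=(A_1)_{12}/\det(I+A_1)$. Likewise $k\langle q_1,q_2\rangle$ is the off-diagonal entry of $(I+A_1)^{-1}A_2(I+A_1)^{-1}$, which equals
$$\frac{(A_2)_{12}}{(1+a_1)^2}-\frac{2a_2(A_1)_{12}}{(1+a_1)^3}+O_*(1/r).$$

(d) For a symmetric $r\times r$ matrix $B$, the vector field $B\theta-(\theta^\top B\theta)\theta/r$ is tangent to the sphere and has divergence $\operatorname{tr}B-\theta^\top B\theta$. Let $\partial_B$ denote differentiation along this field in all the $\theta_i$ at once. The divergence theorem gives
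$$\mathbb E[f\operatorname{tr}B(S-kI)]=\mathbb E\,\partial_Bf,\qquad\partial_BS=BS+SB-\frac2r\sum_i(\theta_i^\top B\theta_i)\theta_i\theta_i^\top.$$
Take $f=\operatorname{tr}BS^{-1}$. This is justified by first using $(S+\zeta I)^{-1}$ and letting $\zeta\downarrow0$, with (a) providing domination. Sum over an orthonormal basis of the symmetric matrices, for which $\sum B^2=\frac{r+1}2I$. The result is
$$r-k\tau(k)=-(r+1)\tau(k)+(2k/r)\,\mathbb EH_{11}^2,$$
which is (d). ∎

A kernel $\kappa(u_1,u_2)$ defines an integral operator on $L^2$ of the Gaussian measure on $\mathbb R^r$. Let $\mathcal P$ be the operator with kernel $\langle\theta_1,\theta_2\rangle$. It is the orthogonal projection onto the linear functions of $\theta$.

**Lemma 2.** *Suppose $\kappa$ is invariant under the simultaneous action of $O(r)$ and is odd in $u_1$. Then its operator has norm at most $r^{-1/2}\|\kappa\|_{L^2}$. If $\kappa$ does not depend on $\varepsilon_1$, then $\|(I-\mathcal P)\kappa\|\le3r^{-3/2}\|\kappa\|_{L^2}$.*

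*Proof.* Each left singular space for a nonzero singular value is an $O(r)$-invariant space of odd functions. It contains a copy of the spherical harmonics of some odd degree, so its dimension is at least $r$. In the second case, it consists of functions of $\theta$ orthogonal to the linear ones. The degree is then at least three, and the dimension is at least $r(r-1)(r+4)/6\ge r^3/9$. In both cases the squared singular values sum to at most $\|\kappa\|_{L^2}^2$. ∎

### 4.3 A Rule for the Columns of the Certificate

In this subsection $k=d=2r+h$, with $h\in\{3,4\}$. By Lemma 1, $\tau(d)=1-h/r+O(r^{-2})$. We perturb the least squares vectors $q_i$ so as to balance the rows of the certificate.

Let $K\ge10$ be an absolute constant, chosen below. Define two centered functions of $\varepsilon$:
$$b(\varepsilon)=\mathbb E[\varepsilon^2+K|\varepsilon|^3]-\varepsilon^2-K|\varepsilon|^3,\qquad a(\varepsilon)=\frac{\varepsilon+b(\varepsilon)\operatorname{Var}(H_{11})/t}{1-t}.$$
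With $g_{lm}=\langle\theta_l,\theta_m\rangle/d$, put
$$x_l=a(\varepsilon_l)\frac{\theta_l}d+b(\varepsilon_l)\Big(q_l-\frac{\theta_l}d\Big),\qquad y_{i,lm}=-\frac{2g_{lm}}d\,(\Pi_{il}\theta_m+\Pi_{im}\theta_l),$$
$$p_i=q_i+\sum_l\Pi_{il}x_l+\sum_{l<m}\varepsilon_l\varepsilon_m\,y_{i,lm}. \tag{9}$$
This rule is equivariant under permutations of the $u_i$ and under $O(r)$. Changing the sign of $u_i$ changes the sign of $p_i$ and leaves the other $p_l$ fixed.

Let $\eta(\varepsilon_1)=d\,\mathbb E[\|p_1\|^2\mid u_1]$. Let $\mathcal K$ be the operator with kernel $(d-1)d\,\mathbb E[\langle p_1,p_2\rangle\mid u_1,u_2]$. Finally, let $\gamma=(h-2)/r$.

**Lemma 3.** *The constant $K$ can be chosen so that:*

*(a) $\sum_i\theta_ip_i^\top=I$ and $d\,\mathbb E[p_1\mid u_1]=(1+\varepsilon_1)\theta_1$.*

*(b) $\eta(\varepsilon)\le1+\varepsilon-\gamma+O(r^{-3/2})$ whenever $|\varepsilon|\le1/K$.*

*(c) $\|\mathcal K-\gamma\mathcal P\|=O(r^{-3/2})$.*

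*Proof.* (a) The first identity follows from $Q^\top\Pi=0$. By equivariance, $\mathbb E[p_1\mid u_1]$ is a multiple of $\theta_1$. The terms of (9) that contain some $\varepsilon_l$ with $l\ne1$ have conditional mean zero. Hence
$$\mathbb E[\langle p_1,\theta_1\rangle\mid u_1]=t+t(1-t)a(\varepsilon_1)-b(\varepsilon_1)\operatorname{Var}H_{11}=t(1+\varepsilon_1).$$

(b) For vectors, write $(x,y)=d\langle x,y\rangle$ and $|x|^2=(x,x)$. For $r\ge K^2$, the following bounds hold with constants independent of $K$:

- $b=O_*(1/r)$, $a=2\varepsilon+O_*(r^{-3/2})$, $|q_i|=O_*(1)$ and $|x_l|=O_*(r^{-1/2})$.
- $|y_{i,lm}|$ is $O_*(r^{-1/2})$ if $i\in\{l,m\}$, and $O_*(1/r)$ otherwise.

Fix $\varepsilon_1=\varepsilon$. Given $Q$, terms of (9) that depend on different subsets of $\varepsilon_2,\dots,\varepsilon_d$ are orthogonal. Therefore
$$\eta(\varepsilon)=\mathbb E|q_1+\Pi_{11}x_1|^2+\sum_{l>1}\mathbb E|\Pi_{1l}x_l+\varepsilon\varepsilon_ly_{1,1l}|^2+O(r^{-2}).$$
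We have $\sum_{l>1}\mathbb E\Pi_{1l}^2=\mathbb E[\Pi_{11}H_{11}]=\frac14+O(1/r)$ and $\mathbb E[|x_l|^2\mid Q]=4/r+O_*(r^{-3/2})$. So the sum over $l$ equals
$$1/r+O\big(r^{-3/2}+(|\varepsilon|+\varepsilon^2)/r\big).$$
With $a=a(\varepsilon)$ and $b=b(\varepsilon)$, the first term equals
$$\tau(d)+2a\,\mathbb E[\Pi_{11}H_{11}]+2b\,\mathbb E[\Pi_{11}(|q_1|^2-H_{11})]+\mathbb E[\Pi_{11}^2|x_1|^2].$$
By Lemma 1, the leading parts of the last three summands are $\varepsilon$, $b/2$ and $\varepsilon^2/2$. Inserting the definition of $b$, we obtain for all $\varepsilon$
$$\eta(\varepsilon)=1+\varepsilon-\gamma-\tfrac K2\big(|\varepsilon|^3-\mathbb E|\varepsilon|^3\big)+O\Big(r^{-3/2}+\frac{|\varepsilon|+\varepsilon^2}r+|b|\big(r^{-1/2}+|\varepsilon|+|b|\big)\Big). \tag{10}$$
If $|\varepsilon|\le1/K$ and $r$ is large, then $|b|\le2\varepsilon^2+3/r$. By Young's inequality, the error in (10) is then at most $C_1(r^{-3/2}+|\varepsilon|^3)$, with $C_1$ independent of $K$. Take $K=\max\{10,2C_1\}$.

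(c) Apply the first identity in (a) to the vector $d\,p_1$, and condition on $u_1$. This gives $\mathcal K\theta=(1+\varepsilon-\eta(\varepsilon))\theta$, coordinate by coordinate. By (10), $\|(\mathcal K-\gamma\mathcal P)\mathcal P\|=O(r^{-3/2})$. Since $\mathcal K$ is self-adjoint, it remains to bound $(I-\mathcal P)\mathcal K(I-\mathcal P)$.

Say that a term has *type I* if it is $O_*(1/r)$ and involves at most one of $\varepsilon_1,\varepsilon_2$. Say that it has *type II* if it is $O_*(r^{-2})$. We claim that $\mathbb E[(p_1,p_2)\mid Q,\varepsilon_1,\varepsilon_2]$ is a bilinear form in $\theta_1,\theta_2$ plus a bounded number of terms of these two types.

For $i=1,2$, write $p_i=\bar p_i+\xi_i^0+\varepsilon_1\xi_i^1+\varepsilon_2\xi_i^2$, where
$$\bar p_i=q_i+\Pi_{i1}x_1+\Pi_{i2}x_2+\varepsilon_1\varepsilon_2y_{i,12}.$$
The vectors $\xi_i^m$ do not involve $\varepsilon_1,\varepsilon_2$. Given $Q$, they are centered and satisfy $\mathbb E[|\xi_i^m|^2\mid Q]=O_*(1/r)$. Their products contribute terms of type I, except for those with the factor $\varepsilon_1\varepsilon_2$, which have type II. Now expand $(\bar p_1,\bar p_2)$ and use Lemma 1(c).

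- The term $(q_1,q_2)$ is a bilinear form plus a term of type I.
- Each product of a $q$ with an $x$, or of $x_l$ with itself, contains either $\Pi_{12}$ or an inner product between vectors with different indices. It has type I.
- The term $\Pi_{12}^2(x_2,x_1)$ has type II. So does each product of a $y$ with an $x$ or a $y$.

Three terms remain, and their leading parts cancel:
$$\Pi_{11}\Pi_{22}(x_1,x_2)=\varepsilon_1\varepsilon_2g_{12}+O_*(r^{-2}),$$
$$\varepsilon_1\varepsilon_2(y_{1,12},q_2)=-2\varepsilon_1\varepsilon_2g_{12}(\Pi_{11}H_{22}+\Pi_{12}H_{12})=-\tfrac12\varepsilon_1\varepsilon_2g_{12}+O_*(r^{-2}),$$
and $\varepsilon_1\varepsilon_2(q_1,y_{2,12})$ has the same expansion as the second. This proves the claim.

Condition on $u_1,u_2$. Each term may be averaged over the symmetries in Lemma 2 without increasing its norm or changing its type. The bilinear part becomes a multiple of $\mathcal P$, and so is removed by $I-\mathcal P$. By Lemma 2, applied to each other term or to its adjoint, the compressed operator has norm $(d-1)\,O(r^{-5/2})$. ∎

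### 4.4 Averaging over the Graph

Let $\Omega$ be biregular and satisfy (4). Define $W$ by
$$E_\Omega E_\Omega^\top=DI+D(d-1)W.$$
Then $W$ is symmetric and stochastic with zero diagonal, and distinct rows $i,i'$ share $D(d-1)W_{ii'}$ columns. By (4) and the Schur product theorem,
$$W\preceq\tfrac1n\mathbf 1\mathbf 1^\top+\rho I,\qquad W\circ\Theta\Theta^\top\preceq\tfrac1n\Theta\Theta^\top+\rho rI. \tag{11}$$
Testing the first inequality on the sum of two coordinate vectors shows that $w:=\max W_{ii'}\le\rho+2/n$. Thus $w$ is negligible.

Call a function $f(u_1,\dots,u_d,v)$ **tame** if its $L^{r/100}$ norm is $r^{O(1)}$. Every function to which we apply the next lemma is bounded by $r^{O(1)}(1+\|S^{-1}\|)$ times a fixed power of $1+\|v\|+\max|\varepsilon_i|$. Such a function is tame by (8).

For $j\ni i$, let $f_{j,i}$ be the value of $f$ at the vectors $(u_l)_{l\in\mathcal N(j)}$ and $v_j$, with $u_i$ placed first. Define $f_{j,i,i'}$ in the same way, with $u_i,u_{i'}$ placed first.

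**Lemma 4.** *Let $f$ be tame. Each of the following holds with probability at least $1-n^{-2}$.*

*(a) If $f$ is symmetric in $u_2,\dots,u_d$, then $D^{-1}\sum_{j\ni i}f_{j,i}-\mathbb E[f\mid u_1=u_i]$ is negligible for all $i$.*

*(b) Suppose $f$ is symmetric in $u_1,u_2$ and in $u_3,\dots,u_d$. Suppose the kernel $\kappa=\mathbb E[f\mid u_1,u_2]$ has operator norm at most $z/(d-1)$, where $r^{-4}\le z\le1$. Then the matrix $M$ with zero diagonal and entries $M_{ii'}=D^{-1}\sum_{j\ni i,i'}f_{j,i,i'}$ satisfies $\|M\|\le ez$.*

*Proof.* Let $\ell$ be the least even integer with $\ell\ge4\log n$. By (2), $\ell\le r/100$.

(a) Given $u_i$, reveal the other vectors one at a time. The martingale increment for $u_l$ has $L^\ell$ norm at most $2dW_{il}\|f\|_{L^\ell}$. The increment for $v_j$, $j\ni i$, has norm at most $2\|f\|_{L^\ell}/D$. By Burkholder's inequality, the error has $L^\ell$ norm at most $r^{O(1)}(w+1/D)^{1/2}$. Apply Markov's inequality and a union bound.

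(b) We have
$$\operatorname{tr}M^\ell=D^{-\ell}\sum\prod_{c=1}^\ell f_{j_c,i_c,i_{c+1}},$$
where the sum is over closed walks $i_1,j_1,i_2,\dots,j_\ell,i_{\ell+1}=i_1$ with $i_c\ne i_{c+1}$.

Call step $c$ a *forward hit* if $\mathcal N(j_c)\setminus\{i_c\}$ meets some earlier $\mathcal N(j_{c'})$. Call it a *backward hit* if $\mathcal N(j_c)\setminus\{i_{c+1}\}$ meets a later one. Let $\nu$ be the larger of the numbers of forward and backward hits.

Call a step $1<c<\ell$ *clean* if neither $c-1$ nor $c$ is a forward hit, and neither $c$ nor $c+1$ is a backward hit. At most $4\nu+2$ steps are not clean. If $c$ is clean, then $u_{i_c}$ occurs only in steps $c-1,c$, and $u_{i_{c+1}}$ only in steps $c,c+1$. All other variables of step $c$ occur in no other step.

We can therefore integrate out the interior of each maximal run of $m$ clean steps. This leaves the $m$-fold composition of $\kappa$, evaluated at the endpoints $u,u'$ of the run. For $m\ge2$, its absolute value is at most
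$$\|\kappa(u,\cdot)\|_{L^2}\,\big(z/(d-1)\big)^{m-2}\,\|\kappa(u',\cdot)\|_{L^2}.$$
At most $\min\{\ell,12\nu+6\}$ random factors remain, each with $L^\ell$ norm at most $\|f\|_{L^\ell}$. By Hölder's inequality, the expectation of the product is at most $(z/(d-1))^\ell x^{\nu+1}$ in absolute value, where $1\le x\le r^{O(1)}$.

Now drop the requirement that the walk be closed. There are $n(D(d-1))^\ell$ walks in all, so
$$\mathbb E\operatorname{tr}M^\ell\le nz^\ell\,\mathbb E\,x^{\nu+1},$$
where the last expectation is over a uniformly chosen walk. Given the past, $j_c$ is uniform among the columns containing $i_c$. So step $c$ is a forward hit with conditional probability at most $\ell d^2w$. Reversing the walk treats backward hits in the same way. Thus $\mathbb Ex^\nu\le2(1+x\ell d^2w)^\ell\le3$, and $\mathbb E\operatorname{tr}M^\ell\le n^2z^\ell$. Markov's inequality completes the proof. ∎

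## 5 Proof of Theorem 3

Until the last step, assume that $r=\lfloor(d-3)/2\rfloor$, so that Section 4.3 applies. We use Lemma 4 only $O(r^2)$ times. Hence all the events discarded below have negligible total probability.

**Step 1: Elementary bounds.** We may assume (7). By (2), chi-square tail bounds and (8), we may also assume that, for all $i\ne i'$ and all $j$,
$$|\varepsilon_i|\le\frac1K,\qquad\frac1D\sum_{j\ni i}\|v_j\|^2\le2r,\qquad\frac1D\sum_{j\ni i,i'}\|v_j\|^2\le2rd\,W_{ii'}, \tag{12}$$
$$\sigma_{\min}(G_{\mathcal N(j)})\ge c\sqrt d\,N^{-2/d}. \tag{13}$$
Here $G_{\mathcal N(j)}$ consists of the rows of $G$ in $\mathcal N(j)$, and $c>0$ is absolute.

**Step 2: A spectral gap.** Let $\Pi_j$ be the projection $\Pi$ formed from the rows in $\mathcal N(j)$, extended by zeros to an $n\times n$ matrix. Then $\Pi_j\Theta=0$. For $A\in\mathbb R^{n\times r}$, put
$$\mathcal B(A)=D^{-1}\sum_j\|\Pi_jAv_j\|^2.$$
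By Lemma 4(a), up to negligible errors,
$$D^{-1}\sum_{j\ni i}(\Pi_j)_{ii}v_jv_j^\top=(1-t)I,\qquad D^{-1}\sum_{j\ni i}v_jv_j^\top=I. \tag{14}$$
This describes the diagonal blocks of the quadratic form $\mathcal B$. For the other blocks, apply Lemma 4(b), for each pair of coordinates $l,m$ of $v$, to
$$f=\Pi_{12}\,v^{(l)}v^{(m)}+\mathbf 1_{l=m}\,(1-t)\langle\theta_1,\theta_2\rangle/(d-1).$$
If $l\ne m$, the kernel vanishes and we take $z=r^{-4}$. If $l=m$, the identity $\Pi Q=0$ shows that the kernel annihilates the range of $\mathcal P$. Lemmas 1(c) and 2 then allow $z=O(1/r)$.

Therefore the matrix of $\mathcal B$ is $(1-t)(I-W\circ\Theta\Theta^\top)\otimes I_r$, up to $O(1/r)$ in norm. By (11),
$$\mathcal B(A)\ge\tfrac13\|A\|_F^2\qquad\text{whenever }\Theta^\top A=0. \tag{15}$$

**Step 3: Correcting small errors.** Let $A$ have rows $a_i$, and put $\mathcal J(A)=D^{-1}\sum_j\|v_j\|\,\|\Pi_jAv_j\|$. We claim that
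$$\sum_i\|a_i\|\le r^7\mathcal J(A)\qquad\text{whenever }\Theta^\top A=0. \tag{16}$$
Suppose not. Put $x_i=\|a_i\|$, and scale so that $\sum x_i=n$ and $\mathcal J(A)<nr^{-7}$. Let $\mathcal I=\{i:x_i>r^3\}$, and define $y$ by $\sum_{i\in\mathcal I}x_i=yn$. Then $|\mathcal I|\le yn/r^3$.

For a column $j$ that meets $\mathcal I$, consider the coordinate of $\Pi_jAv_j$ at a row maximizing $x_i$ on $\mathcal N(j)$. The entries of $\Pi_j$ have absolute value at most one, so
$$\sum_{i\in\mathcal N(j)\cap\mathcal I}(\Pi_j)_{ii}|\langle a_i,v_j\rangle|\le\|\Pi_jAv_j\|+2\|v_j\|\sum_{i\in\mathcal N(j)\cap\mathcal I}\ \sum_{i'\in\mathcal N(j)\setminus\{i\}}\min\{x_i,x_{i'}\}.$$
Multiply by $\|v_j\|/D$ and sum over $j$. Using $\|v_j\||\langle a_i,v_j\rangle|\ge\langle a_i,v_j\rangle^2/x_i$, together with (12) and (14), we get
$$yn/3\le nr^{-7}+4rd\sum_{i\in\mathcal I}\sum_{i'}W_{ii'}\min\{x_i,x_{i'}\}. \tag{17}$$

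Put $\omega(\xi)=\rho\|\xi\|^2+\|\xi\|_1^2/n$. For nonnegative vectors, (11) gives $\xi^\top W\xi\le\omega(\xi)$. Applying this to $s\xi+\xi'$ and optimizing over $s>0$ gives $\xi^\top W\xi'\le2\sqrt{\omega(\xi)\omega(\xi')}$. We split the double sum in (17) into two parts.

- For $i'\in\mathcal I$, use $\min\{x_i,x_{i'}\}\le\sqrt{x_ix_{i'}}$ and the first bound. These terms total at most $yn(\rho+r^{-3})$.
- For $i'\notin\mathcal I$, use the second bound with $\xi=\mathbf 1_{\mathcal I}$ and $\xi'=x\circ\mathbf 1_{\mathcal I^c}$. Since $\omega(\xi')\le2n$, these terms total at most $3n(\sqrt\rho+yr^{-3})$.

Hence $y\le4r^{-7}$.

Let $\bar A$ be $A$ with the rows in $\mathcal I$ set to zero. By (12), $\mathcal J(\bar A)\le\mathcal J(A)+2ryn\le9nr^{-6}$. Consequently
$$\mathcal B(\bar A)\le\sqrt d\,r^3\mathcal J(\bar A)=o(n).$$
On the other hand, $\|\bar A\|_F^2\ge(1-y)^2n$ and $\|\Theta^\top\bar A\|_F\le\sqrt r\,yn$. By (7), the projection of $\bar A$ onto the column space of $\Theta$ has squared norm $o(n)$. Removing that projection does not change $\mathcal B$, so (15) gives $\mathcal B(\bar A)\ge n/4$. This contradiction proves (16).

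Call a matrix **small** if it is supported on $\Omega$ and each of its rows has norm at most $\sqrt D$ times a negligible quantity. Every matrix $Z$ supported on $\Omega$ satisfies $\|Z\|^2\le d\max_i\sum_jZ_{ij}^2$, by Cauchy–Schwarz in each column. So if $Z$ is small, then $\sqrt{n/N}\,\|Z\|$ is negligible. By (12), so are the rows of $(n/N)ZF$.

Now suppose $\Theta^\top\Xi=0$, and the rows of $\Xi$ have norm at most a negligible number $\zeta$. By (16), $|\langle\Xi,A\rangle|\le r^7\zeta\mathcal J(A)$ whenever $\Theta^\top A=0$. The Hahn–Banach theorem provides vectors $z_j\in\operatorname{range}\Pi_j$ such that, for all these $A$,
$$\langle\Xi,A\rangle=D^{-1}\sum_j\langle z_j,Av_j\rangle,\qquad\|z_j\|\le r^7\zeta\|v_j\|.$$
Let $Z_2$ have columns $z_j/d$. Since $\Theta^\top$ annihilates both $\Xi$ and $Z_2$, we conclude that
$$Z_2\text{ is small},\qquad\Theta^\top Z_2=0,\qquad(n/N)Z_2F=\Xi. \tag{18}$$

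**Step 4: The certificate.** Apply the rule (9) to the rows in $\mathcal N(j)$, and call the resulting vectors $p_{j,i}$. Define matrices supported on $\Omega$ by
$$(Z_0)_{ij}=\langle p_{j,i},v_j\rangle,\qquad(Z_1)_{ij}=\langle p_{j,i},(R-I)^\top v_j\rangle.$$
By Lemma 3(a), $(Z_0+Z_1)^\top\Theta=FR$. By (7) and Lemma 4(a) with $f=\|p_1\|^2\|v\|^2$, the matrix $Z_1$ is small. Next apply Lemma 4(a) to the coordinates of $d\langle p_1,v\rangle v$. Together with Lemma 3(a), this shows that
$$\Xi:=\Lambda^2\Theta R^{-1}-(n/N)(Z_0+Z_1)F$$
has negligible rows. Also $\Theta^\top\Xi=G^\top GR^{-1}-(n/N)R^\top F^\top F=0$.

Take $Z_2$ from (18). Then $Z=Z_0+Z_1+Z_2$ satisfies (6) exactly. Thus $Y=\sqrt{n/N}\,\Lambda^{-1}Z$ is supported on $\Omega$, and satisfies $Y^\top U=V$ and $YV=U$.

To bound its norm, apply Lemma 4(a) to $d\langle p_1,v\rangle^2$, and Lemma 4(b) to
$$f=d\langle p_1,v\rangle\langle p_2,v\rangle-\gamma\langle\theta_1,\theta_2\rangle/(d-1).$$
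Lemma 3(c) allows $z=O(r^{-3/2})$. Hence, in spectral norm,
$$(n/N)Z_0Z_0^\top=\operatorname{diag}(\eta(\varepsilon_i))+\gamma\,W\circ\Theta\Theta^\top+O(r^{-3/2}).$$
Lemma 3(b), (11), and the smallness of $Z_1+Z_2$ now give
$$(n/N)ZZ^\top\preceq\Lambda^2-\gamma I+(\gamma/n)\Theta\Theta^\top+O(r^{-3/2})I.$$

Let $U^\top x=0$, and put $\tilde x=\Lambda^{-1}x$. Then $\Theta^\top\Lambda^2\tilde x=G^\top x=0$. Since $|\varepsilon_i|\le1/10$,
$$\|\Theta^\top\tilde x\|^2=\|\Theta^\top(I-\Lambda^2)\tilde x\|^2\le n\|\tilde x\|^2/50.$$
As $\gamma\ge1/r$, it follows that $\|Y^\top x\|^2\le(1-\frac1{2r})\|x\|^2$. Let $\mathcal T=\{AV^\top+UB^\top\}$, and let $P_{\mathcal T}$ and $P_{\mathcal T^\perp}$ be the associated orthogonal projections. We have proved that
$$P_{\mathcal T}Y=UV^\top,\qquad\|P_{\mathcal T^\perp}Y\|\le1-\frac1{4r}. \tag{19}$$

**Step 5: Exact and stable recovery.** Every $\Delta\in\mathcal T$ can be written as $\Lambda AF^\top+GB^\top$ with $\Theta^\top A=0$. Put $m=\|E_\Omega\circ\Delta\|_F$. Applying $\Pi_j\Lambda^{-1}$ to column $j$ of $\Delta$ gives $\Pi_jAv_j$, so (15) yields $D\|A\|_F^2\le6m^2$.

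By (14), $\|E_\Omega\circ(\Lambda AF^\top)\|_F\le Cm$. Then (13) gives $\sqrt d\,\|B\|_F\le CN^{2/d}m$. Using (7) and $D/N=d/n=\alpha$, we obtain
$$\|\Delta\|_F\le CN^{2/d}\alpha^{-1/2}\|E_\Omega\circ\Delta\|_F\qquad\text{for all }\Delta\in\mathcal T. \tag{20}$$

Finally, let $X$ have any rank at most $r=\lfloor(d-3)/2\rfloor$. We may realize its singular vectors as the first columns of $U$ and $V$. Put $\Delta=\hat X-X$. Then $\|E_\Omega\circ\Delta\|_F\le2\delta$ and $\|\hat X\|_*\le\|X\|_*$.

Choose $Y'\in\mathcal T^\perp$ with $\|Y'\|\le1$ and $\langle Y',\Delta\rangle=\|P_{\mathcal T^\perp}\Delta\|_*$. The matrix $UV^\top+Y'$ has spectral norm one, and its inner product with $X$ is $\|X\|_*$. Therefore $\langle UV^\top+Y',\Delta\rangle\le0$. By (19),
$$\frac1{4r}\|P_{\mathcal T^\perp}\Delta\|_*\le-\langle Y,\Delta\rangle\le2\delta\|Y\|_F\le2\delta\sqrt n.$$
Moreover, $\|E_\Omega\circ P_{\mathcal T}\Delta\|_F\le2\delta+\|P_{\mathcal T^\perp}\Delta\|_F$. Applying (20) to $P_{\mathcal T}\Delta$ proves (3). ∎

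## 6 Proofs of Theorem 4 and Corollary 2

If $X$ solves (1) with $\delta=0$, then some subgradient $Y$ of the nuclear norm at $X$ is supported on $\Omega$. It satisfies
$$\|Y\|\le1,\qquad Y^\top U=V,\qquad YV=U. \tag{21}$$
These conditions persist when corresponding columns of $U$ and $V$ are deleted. So we may assume $r=\lceil(d-2)/2\rceil$. Then $|\Omega|\le k_*N$, where $k_*=2r+2$. We shall show that (21) forces a certain statistic to be at most a negligible quantity, whereas with high probability it is at least $1/(4r^2)$.

**Step 1: Multipliers.** Let $\bar\varepsilon$ be $\varepsilon\mathbf 1\{|\varepsilon|\le r^{-0.49}\}$ minus its mean. Define
$$\chi=\bar\varepsilon^2-\mathbb E\bar\varepsilon^2,\qquad\beta=2\bar\varepsilon+\chi,\qquad\lambda=1/(1-\chi).$$
Then $\chi$ and $\beta$ are centered, $|\chi|=O(r^{-0.98})$, and $|\beta|=O(r^{-0.49})$. Truncation changes each fixed moment by less than any power of $1/r$. By (5), with errors $o(r^{-2})$,
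$$\begin{gathered}\mathbb E\chi^2=\mathbb E\varepsilon\chi=\frac8{r^2},\qquad\mathbb E\beta\chi=\frac{24}{r^2},\qquad\mathbb E\varepsilon\beta\chi=\frac{16}{r^2},\qquad\mathbb E\beta^2\chi=\frac{32}{r^2},\\ \mathbb E\varepsilon\beta=\frac4r+\frac8{r^2},\qquad\mathbb E\beta^2=\frac8r+\frac{40}{r^2}.\end{gathered} \tag{22}$$
Expanding $\lambda=1+\chi+\chi^2+\cdots$ gives, to the same accuracy,
$$\mathbb E\lambda\beta^2=\frac8r+\frac{72}{r^2},\qquad\mathbb E[(1+\varepsilon)\lambda(\beta-1)]=-1+\frac4r+\frac{32}{r^2}. \tag{23}$$

Call a row *heavy* if its degree exceeds $N/\sqrt n$, and *light* otherwise. There are at most $3r\sqrt n$ heavy rows. For a light row, let $\chi_i,\beta_i,\lambda_i$ be the functions above, evaluated at $\varepsilon_i$. For a heavy row, put $\beta_i=0$ and $\lambda_i=n^{1/4}$.

Let $k_j$ be the number of light rows in column $j$. If $k_j<5r/4$, pad this set to size $\lceil5r/4\rceil$ with independent dummy light rows, used only in column $j$. With sums over the resulting set, put
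$$S_j=\sum\theta_i\theta_i^\top,\qquad B_j=\frac1{2r}\sum\beta_i\theta_i\theta_i^\top,\qquad T_j=\sum\chi_i\theta_i\theta_i^\top.$$
Let $\mu_j=(S_j-T_j)^{-1}(I-B_j)v_j$ if $k_j\le4r$, and $\mu_j=0$ otherwise. Define
$$h_{ij}=\Big\langle\theta_i,\ \mu_j+\frac{\lambda_i\beta_i}{2r}v_j\Big\rangle,\qquad L_j=2\langle v_j,\mu_j\rangle-\sum\frac{h_{ij}^2}{\lambda_i},$$
where the last sum is again over the light and dummy rows of column $j$. Expanding the squares gives
$$L_j=v_j^\top(I-B_j)(S_j-T_j)^{-1}(I-B_j)v_j-\frac1{4r^2}\sum\lambda_i\beta_i^2\langle\theta_i,v_j\rangle^2, \tag{24}$$
with the first term absent when $k_j>4r$. Our statistic is
$$\mathcal L=\frac1N\sum_jL_j+\frac1n\sum_{i\text{ light}}s_i^2\lambda_i(\beta_i-1).$$

**Step 2: A certificate bounds $\mathcal L$ from above.** Suppose (21) holds, and let $Z=\sqrt{N/n}\,\Lambda Y$. Every row of $Y$ has norm at most one. Therefore
$$\frac1n\sum_is_i^2\lambda_i\ \ge\ \frac1N\sum_{(i,j)\in\Omega}\lambda_iZ_{ij}^2\ \ge\ \frac1N\sum_{(i,j)\in\Omega}\Big(2Z_{ij}h_{ij}-\frac{h_{ij}^2}{\lambda_i}\Big).$$
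By (6), the linear term does not depend on the choice of $Y$:
$$\frac2N\sum_{(i,j)\in\Omega}Z_{ij}h_{ij}=\frac2N\sum_jv_j^\top R\mu_j+\frac1n\sum_is_i^2\lambda_i\beta_i\,\frac{\theta_i^\top R^{-1}\theta_i}r.$$

By Lemma 1(a), $\mathbb E\|\mu_j\|^2\le r^{O(1)}$. By (7) and Markov's inequality, replacing $R$ by $I$ thus makes a negligible change, outside an event of negligible probability.

The heavy rows contribute
$$n^{-3/4}\sum_{i\text{ heavy}}s_i^2\qquad\text{and}\qquad\frac{n^{-1/4}}N\sum_{(i,j)\in\Omega,\ i\text{ heavy}}\langle\theta_i,\mu_j\rangle^2.$$
Both have expectation at most $r^{O(1)}n^{-1/4}$. The dummy rows only decrease $\mathcal L$. Hence, outside an event of negligible probability, (21) implies that $\mathcal L$ is at most a negligible quantity.

**Step 3: The mean of $\mathcal L$.** The expectation of $L_j$ depends only on $k_j$. Call it $\Psi(k_j)$. For $5r/4\le k\le4r$, (24) gives
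$$\Psi(k)=\mathbb E\operatorname{tr}[(I-B)^2(S-T)^{-1}]-\frac k{4r}\mathbb E\lambda\beta^2.$$
Expand $(S-T)^{-1}$ in powers of $T$. By Lemma 1(a), a term with $l$ factors $B$ and $m$ factors $T$ is $O_*(r^{-0.49l-0.98m})$. The terms with $l+2m\ge5$ total $O(r^{-2.45})$. In the remaining terms, all row indices must coincide, because $\beta$ and $\chi$ are centered and independent of $Q$. Thus
$$\begin{aligned}\Psi(k)={}&\tau(k)+\frac14\mathbb E\beta^2-\frac k{4r}\mathbb E\lambda\beta^2+\frac{k\,\mathbb EH_{11}^2}r\Big(\frac14\mathbb E\beta^2\chi-\mathbb E\beta\chi\Big)\\&+k\,\mathbb E[H_{11}\|q_1\|^2]\;\mathbb E\chi^2+o(r^{-2}).\end{aligned} \tag{25}$$

Suppose $|k-k_*|\le\sqrt r$. By Lemma 1, both $k\,\mathbb EH_{11}^2/r$ and $k\,\mathbb E[H_{11}\|q_1\|^2]$ equal $\frac12+o(1)$, and $\operatorname{Var}H_{11}=(1+o(1))/(8r)$. In particular, Lemma 1(d) gives
$$\tau(k_*)=\frac{r^2}{(r+1)^2}-\frac1{2r^2}+o(r^{-2})=1-\frac2r+\frac5{2r^2}+o(r^{-2}).$$
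Substituting (22) and (23) into (25), in the order written, we find
$$\begin{aligned}\Psi(k_*)&=\Big(1-\frac2r+\frac5{2r^2}\Big)+\Big(\frac2r+\frac{10}{r^2}\Big)-\Big(\frac4r+\frac{40}{r^2}\Big)-\frac8{r^2}+\frac4{r^2}+o(r^{-2})\\&=1-\frac4r-\frac{63}{2r^2}+o(r^{-2}).\end{aligned} \tag{26}$$

Next we show that unequal column degrees cannot help. Define
$$\psi(k)=\frac{r-2r/k}{k-r-1}+\frac14\mathbb E\beta^2-\frac k{4r}\mathbb E\lambda\beta^2.$$
Then $\psi'(k_*)=-(1+o(1))/r$, and $\psi''\ge c/r^2$ on $[5r/4,4r]$. We claim that, uniformly over integers $k\ge0$,
$$\Psi(k)\ge\Psi(k_*)+\psi'(k_*)(k-k_*)-o(r^{-2}). \tag{27}$$

- On $[5r/4,4r]$, (25) and Lemma 1 show that $r^2(\Psi-\psi)$ is bounded. It varies by $o(1)$ on $|k-k_*|\le\sqrt r$, where convexity of $\psi$ therefore gives (27). On the rest of the interval, the quadratic gain from convexity is at least $c/(2r)$, which dominates $\Psi-\psi$.
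- For $k<5r/4$, the left side is $4+o(1)$ and the right side is at most $3+o(1)$.
- For $k>4r$, the left side is $-O(k/r^2)$ and the right side is at most $-k/(5r)$.

The average of the $k_j$ is at most $k_*$, and $\psi'(k_*)<0$. The fraction of heavy rows is negligible. So (23), (26) and (27) give
$$\mathbb E\mathcal L\ge\Big(1-\frac4r-\frac{63}{2r^2}\Big)+\Big(-1+\frac4r+\frac{32}{r^2}\Big)-o(r^{-2})=\frac{1-o(1)}{2r^2}. \tag{28}$$

**Step 4: Concentration.** For $k_j>4r$, split $L_j$ into its $k_j$ summands. Then $\sum_jL_j$ consists of at most $4rN$ terms, each with $L^2$ norm $r^{O(1)}$. Each term depends on one $v_j$ and on at most $4r$ light or dummy rows. It is therefore independent of all but $4rN/\sqrt n+n$ of the others. The second sum in $\mathcal L$ has independent terms. Consequently
$$\operatorname{Var}\mathcal L\le r^{O(1)}\big(n^{-1/2}+n/N\big),$$
which is negligible. By (28) and Chebyshev's inequality, $\mathcal L\ge1/(4r^2)$ outside an event of negligible probability. Together with Step 2, this proves Theorem 4. ∎

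*Proof of Corollary 2.* Here $d=k_*+1$. Outside an event of negligible probability, $|\Omega|\le3rN$ and no row is heavy. Steps 1, 2 and 4 then apply conditionally on $\Omega$.

The column degrees are independent binomial variables, with mean $k_*+1$ and variance $(2+o(1))r$. We have $\psi''(k_*)=(2+o(1))/r^2$, and $\psi'''=O(r^{-3})$ on $[5r/4,4r]$. Degrees outside this interval make an exponentially small contribution. For such a binomial variable $k$, Taylor's formula gives
$$\mathbb E\Psi(k)=\Psi(k_*)-\frac1r+\frac2r+o(1/r).$$
By Chebyshev's inequality, $N^{-1}\sum_j\Psi(k_j)\ge\Psi(k_*)$ outside an event of negligible probability. Thus (28) holds conditionally on $\Omega$, and the conclusion follows as before. ∎

## 7 Conclusions and Future Work

Under (2), nuclear norm minimization completes a random matrix of rank $r$ from a Ramanujan bigraph if and only if there are at least $2r+3$ entries per column. No other sample set of the same size reaches a higher rank. For very rectangular matrices, this establishes both the linear relation between degree and rank and the abrupt transition that the simulations in [4] suggested.

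The results have two main limitations. First, $C_0$ is large and has not been optimized, so the theorems are asymptotic in character. Second, (2) excludes square matrices, including the LPS graphs used in those simulations. Our certificate is built one column at a time, and Lemma 4 needs the row degree to be much larger than the column degree. Whether the transition occupies a single unit of rank for sparse square Ramanujan graphs remains open.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 2014.

[2] S. Bhojanapalli and P. Jain, "Universal matrix completion," *ICML*, 2014.

[3] S. P. Burnwal, K. Sinha and M. Vidyasagar, "New and explicit constructions of unbalanced Ramanujan bipartite graphs," arXiv:1910.03937.

[4] S. P. Burnwal and M. Vidyasagar, "Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: Exact and stable recovery," arXiv:1908.00963.

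[5] E. J. Candès and Y. Plan, "Matrix completion with noise," *Proceedings of the IEEE*, 2010.

[6] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, 2009.

[7] E. J. Candès and B. Recht, "Simple bounds for recovering low-complexity models," *Mathematical Programming*, 2013.

[8] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Transactions on Information Theory*, 2010.

[9] S. Cao, P. Liang and G. Valiant, "One-sided matrix completion from two observations per row," arXiv:2306.04049.

[10] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: Primal and dual analysis," *IEEE Transactions on Information Theory*, 2020.

[11] D. L. Donoho, M. Gavish and A. Montanari, "The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising," *PNAS*, 2013.

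[12] V. Guruswami, J. R. Lee and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, 2010.

[13] L. R. Haff, "An identity for the Wishart distribution with applications," *Journal of Multivariate Analysis*, 1979.

[14] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[15] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[16] E. Heiman, G. Schechtman and A. Shraibman, "Deterministic algorithms for matrix completion," *Random Structures & Algorithms*, 2014.

[17] H. Lee, R. Mazumder, Q. Song and J. Honorio, "Matrix completion from general deterministic sampling patterns," arXiv:2306.02283.

[18] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596.

[19] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.
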